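\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\bf Sharp bounds for signed sums of vectors\\ over a prescribed set of signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize Let $H(n,N)$ be the largest $r$ such that for every set $S\subseteq\{-1,1\}^n$ with at most $N$ elements there are orthonormal vectors $x_1,\ldots,x_n\in\R^n$ with $\|\epsilon_1x_1+\cdots+\epsilon_nx_n\|_\infty\gr r$ for all $\epsilon\in S$. Write $N=2^{\delta n}$. Improving a theorem of Hajela, Chasapis and Skarmogiannis showed that $H(n,N)\gr c\sqrt{\log(e/\delta)}$. We prove that, up to absolute constants,
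$$H(n,N)\simeq\sqrt{\log(e/\delta)}+\sqrt n\,\Big(\frac{\log N}{N}\Big)^{1/4}$$
for all $2\ls N\ls2^n$. Moreover, $H(n,N)=\sqrt{2\log(1/\delta)}+o(1)$ when $\delta\to0$ and $N/n^2\to\infty$. If the $x_i$ may be arbitrary points of the Euclidean unit ball, we show that the optimal bound has order $\sqrt{n/\log(1+N/n)}$.
\end{abstract}

\section{Introduction}

For integers $n\gr1$ and $2\ls N\ls2^n$, consider the parameter
$$H(n,N)=\min_{\substack{S\subseteq\{-1,1\}^n\\1\ls|S|\ls N}}\ \max_{x_1,\ldots,x_n}\ \min_{\epsilon\in S}\Big\|\sum_{i=1}^n\epsilon_ix_i\Big\|_\infty,$$
where the maximum is over all orthonormal bases of $\R^n$. We define $K(n,N)$ in the same way, with the maximum over all $n$-tuples in the Euclidean unit ball $B_2^n$. These parameters measure how well vectors can be balanced when the signs must come from a list of length $N$ that is fixed in advance. Throughout, $c,C,C_1,\ldots$ are positive absolute constants, $a\simeq b$ means $ca\ls b\ls Ca$, and we write
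$$N=2^{\delta n},\qquad \ell=\log(e/\delta)\gr1.$$

The case $N=2^n$ is the problem of Koml\'os, who asked whether $K(n,2^n)$ is bounded. Banaszczyk \cite{Ban} obtained the bound $C\sqrt{\log n}$, and Bansal and Jiang lowered it to $(\log n)^{1/4+o(1)}$ (see \cite{BJ}). The problem was recently solved by Guo, Fang and Lu \cite[Theorem 1.1]{GFL}: if the columns of a real $m\times n$ matrix $A$ have Euclidean norm at most $1$, then
\begin{equation}\label{eq:komlos}
\min_{\epsilon\in\{-1,1\}^n}\|A\epsilon\|_\infty<3\sqrt{2\pi}<8.
\end{equation}
See \cite{KL} for an elementary proof of a constant bound and \cite{Erc} for a smaller constant. Akbas and Sra \cite[Corollary 4.1]{AS} proved a counting version: for the same matrices, and $\epsilon$ uniform in $\{-1,1\}^n$,
\begin{equation}\label{eq:AS}
\PP(\|A\epsilon\|_\infty\ls t)\gr\exp(-C_0n/t^2)\qquad\text{for all }t\gr C_0.
\end{equation}

Shorter lists were studied by Hajela \cite{Haj}. He showed that $H(n,N)\to\infty$ when $\delta=1/f(n)$ with $f(n)\to\infty$ and $f(n)=o(n)$. The best lower bound that we know of is the following result from \cite{CS}.

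\begin{theorem}[Chasapis--Skarmogiannis]\label{th:CS}
If $1/n<\delta<1$, then $H(n,N)\gr c\sqrt{\log(e/\delta)}$.
\end{theorem}

In both \cite{Haj} and \cite{CS} the basis is a random rotation of the standard one. Our main result shows that a basis adapted to $S$ can do much better, and gives the order of $H(n,N)$ for all values of the two variables.

\begin{theorem}\label{th:main}
For all $n\gr1$ and $2\ls N\ls2^n$,
$$H(n,N)\simeq\sqrt{\log(e/\delta)}+\sqrt n\,\Big(\frac{\log N}{N}\Big)^{1/4}.$$
\end{theorem}

For example, $H(n,n)\simeq(n\log n)^{1/4}$, whereas Theorem \ref{th:CS} gives $c\sqrt{\log n}$. The gain is a power of $n$ if $N\ls n^{a}$ with $a<2$ fixed, and it is unbounded if $N=o(n^2/\log n)$. For $N\gr n^2/\log n$ the first term gives the order of $H(n,N)$, so only the constant in Theorem \ref{th:CS} can be improved. The next theorem finds the asymptotically best constant once $N$ is much larger than $n^2$.

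\begin{theorem}\label{th:const}
For all $n\gr1$ and $2\ls N\ls2^n$,
$$-C\,\frac{\log(e\ell)}{\sqrt\ell}\ls H(n,N)-\sqrt{2\ell}\ls C\,\frac{\log(e\ell)}{\sqrt\ell}+\frac{2n}{\sqrt N}.$$
In particular, if $N=2^{n/f(n)}$, where $f(n)\to\infty$ and $N/n^2\to\infty$, then
$$H(n,N)=\sqrt{2\log f(n)}+o(1).$$
\end{theorem}

The problem of Koml\'os does not require the vectors to be orthogonal. Our last theorem shows that without this requirement the order $\sqrt{\log f(n)}$ becomes $\sqrt{f(n)}$, as long as $N\gr n^2$.

\begin{theorem}\label{th:ball}
For all $n\gr1$ and $2\ls N\ls2^n$,
$$K(n,N)\simeq\sqrt{\frac{n}{\log(1+N/n)}}.$$
\end{theorem}

The lower bounds for $H(n,N)$ are proved in Section \ref{sec:lower}. We use a random rotation only on a subspace of dimension about $\sqrt{N\log N}$. On its orthogonal complement we build basis vectors from signed sums of the projected elements of $S$, with the help of the theorem of Marcus, Spielman and Srivastava \cite{MSS}.

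The upper bounds are attained by random lists. For large $N$ this requires a lower estimate for $\PP(\|U\epsilon\|_\infty\ls t)$ that holds for every $U\in O(n)$. Inequality \eqref{eq:AS} would only lead to $H(n,N)\ls C/\sqrt\delta$, so in Section \ref{sec:small} we prove an estimate with Gaussian dependence on $t$. The proofs of the three theorems are completed in Section \ref{sec:random}. The recent results \eqref{eq:komlos} and \eqref{eq:AS} are used only for upper bounds: the first for $H(n,N)$ when $N>n^4$, and the second for $K(n,N)$.

\section{An improved lower bound for orthonormal vectors}\label{sec:lower}

If $U\in O(n)$ has columns $x_1,\ldots,x_n$ and rows $u_1,\ldots,u_n$, then
$$\Big\|\sum_i\epsilon_ix_i\Big\|_\infty=\|U\epsilon\|_\infty=\max_j|\langle u_j,\epsilon\rangle|.$$
So we look for an orthonormal basis in which every element of $S$ has a large coordinate. The results of this section hold for arbitrary vectors in place of sign vectors. We begin with the argument of \cite{Haj,CS}, keeping track of the constant.

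\begin{lemma}\label{lem:rot}
Let $N\gr2$, $v_1,\ldots,v_N\in\R^r$ and $\ell_r=\max\{1,\log(er/\log_2N)\}$. There is an orthonormal basis $(u_j)$ of $\R^r$ such that, for every $i$,
$$\max_j\langle u_j,v_i\rangle^2\gr\frac{\|v_i\|_2^2}{r}\max\{1,\,2\ell_r-\log\ell_r-C_1\}\gr\frac{c\,\ell_r}{r}\|v_i\|_2^2.$$
\end{lemma}

\begin{proof}
The second inequality is clear, and every basis gives $\max_j\langle u_j,v_i\rangle^2\gr\|v_i\|_2^2/r$. We may thus assume that $s^2:=2\ell_r-\log\ell_r-C_1>1$, with $s>0$. Taking $C_1\gr1$, we then have $\ell_r>1$ and $re^{-\ell_r}=e^{-1}\log_2N$. Let $g$ be a standard Gaussian vector in $\R^r$. If $C_1$ is large enough,
$$r\,\PP(|g_1|>s)\gr cr\,s^{-1}e^{-s^2/2}\gr\frac{c}{\sqrt2}\,e^{C_1/2}re^{-\ell_r}>\log(2N).$$
The vector $\omega=g/\|g\|_2$ is uniform on the sphere and independent of $\|g\|_2$, and $\PP(\|g\|_2\ls\sqrt r)\gr1/2$. Hence
$$\PP(\sqrt r\|\omega\|_\infty\ls s)\ls2\,\PP(\|g\|_\infty\ls s)\ls2\exp\big(-r\,\PP(|g_1|>s)\big)<1/N.$$
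By the union bound, a random orthonormal basis works with positive probability.
\end{proof}

The second term in Theorem \ref{th:main} comes from the following statement, whose conclusion does not depend on the dimension.

\begin{theorem}\label{th:basis}
For any $N\gr2$ unit vectors $v_1,\ldots,v_N\in\R^n$ there is an orthonormal basis $(u_j)$ of $\R^n$ such that
$$\max_j|\langle u_j,v_i\rangle|\gr c\Big(\frac{\log N}{N}\Big)^{1/4}\qquad\text{for every }i.$$
\end{theorem}

We write $\preceq$ for the positive semidefinite order. We will use \cite[Theorem 1.4]{MSS} in the form below. It is stated there with $\sum\E z_jz_j^T=\Id$; to reduce to that case, adjoin short deterministic vectors and rescale.

\begin{proposition}[Marcus--Spielman--Srivastava]\label{prop:MSS}
Let $\alpha,\beta>0$, and let $z_1,\ldots,z_d$ be independent, finitely supported random vectors in $\R^n$ with $\sum_j\E z_jz_j^T\preceq\alpha\,\Id$ and $\E\|z_j\|_2^2\ls\beta$ for all $j$. Then, with positive probability, $\sum_jz_jz_j^T\preceq(\sqrt\alpha+\sqrt\beta)^2\,\Id$.
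\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:basis}]
Set $d=\lceil50\sqrt{N\log(2N)}\,\rceil$ and $b=N/d$. Since $\ell_r/r$ decreases with $r$,
\begin{equation}\label{eq:lowdim}
\frac{\ell_r}{r}\gr\frac{\ell_{3d}}{3d}\gr c\sqrt{\frac{\log N}{N}}\qquad\text{for }r\ls3d.
\end{equation}
So Lemma \ref{lem:rot} settles the case $n\ls3d$, and we assume that $n>3d$.

Let $E$ be spanned by orthonormal eigenvectors for the $d$ largest eigenvalues of $\sum_iv_iv_i^T$, and let $w_i$ be the orthogonal projection of $v_i$ onto $E^\perp$. The matrix has trace $N$, so
\begin{equation}\label{eq:bessel}
\sum_iw_iw_i^T\preceq b\,\Id.
\end{equation}
Let $I=\{i:\|w_i\|_2^2\gr1/2\}$. By Lemma \ref{lem:rot} and \eqref{eq:lowdim}, applied to the projections onto $E$, some orthonormal basis of $E$ gives the required bound for all $i\notin I$. It remains to find an orthonormal system in $E^\perp$ that does so for all $i\in I$. We may assume that $I\ne\emptyset$, and then \eqref{eq:bessel} gives $b\gr1/2$.

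\smallskip
\emph{Step 1: a partition into almost orthogonal classes.} We use the switching argument of Lov\'asz \cite{Lov}. Give each pair $\{i,k\}\subseteq I$, $i\ne k$, the weight $a_{ik}=\langle w_i,w_k\rangle^2+1/d$. By \eqref{eq:bessel}, $\sum_{k\ne i}a_{ik}\ls2b$ for each $i$. Partition $I$ into $d$ classes $I_1,\ldots,I_d$, possibly empty, so that the total weight of the pairs inside the classes is minimal. Moving $i\in I_j$ to another class cannot reduce this weight. Averaging over the $d$ classes, we get $\sum_{k\in I_j\setminus\{i\}}a_{ik}\ls2b/d$. Therefore
\begin{equation}\label{eq:classes}
|I_j|\ls2b+1\ls4b\qquad\text{and}\qquad\sum_{k\in I_j\setminus\{i\}}\langle w_i,w_k\rangle^2\ls\frac{2N}{d^2}\quad(i\in I_j).
\end{equation}

\emph{Step 2: one vector for each class.} Let $\zeta_j=\sum_{k\in I_j}s_kw_k$, where the $s_k$ are independent uniform signs. For $i\in I_j$,
$$s_i\langle\zeta_j,w_i\rangle\gr\frac12+\sum_{k\in I_j\setminus\{i\}}s_is_k\langle w_i,w_k\rangle.$$
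By \eqref{eq:classes} and Hoeffding's inequality,
$$\PP(|\langle\zeta_j,w_i\rangle|<1/4)\ls\exp\Big(-\frac{d^2}{64N}\Big)\ls\frac1{2N}.$$
Thus the event that $|\langle\zeta_j,w_i\rangle|\gr1/4$ for all $i\in I_j$ has probability at least $1/2$. Let $z_1,\ldots,z_d$ be independent, with $z_j$ distributed as $\zeta_j$ conditioned on this event. Then $\E z_jz_j^T\preceq2\sum_{k\in I_j}w_kw_k^T$, so Proposition \ref{prop:MSS} applies with $\alpha=2b$ and $\beta=8b$. Fix an outcome with $\sum_jz_jz_j^T\preceq18b\,\Id$, and define $Y:\R^d\to E^\perp$ by $Ye_j=z_j/\sqrt{18b}$. Then $Y$ has operator norm at most $1$, and
\begin{equation}\label{eq:rho}
|\langle Ye_j,w_i\rangle|\gr\rho:=\sqrt{\frac{d}{288N}}\qquad(i\in I_j).
\end{equation}

\emph{Step 3: orthogonalization.} Since $\dim E^\perp>2d$, there is a $d$-dimensional subspace $E'\subseteq E^\perp$ orthogonal to the range of $Y$. Let $W:\R^d\to E'$ be a Haar distributed linear isometry, and put
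$$T=Y+W(\Id-Y^TY)^{1/2}.$$
Then $T^TT=\Id$, so $Te_1,\ldots,Te_d$ are orthonormal vectors in $E^\perp$. The vector $(T-Y)e_j$ is uniform on a sphere of radius at most $1$ in $E'$. The standard estimate for spherical caps gives, for $i\in I_j$,
$$\PP\big(|\langle(T-Y)e_j,w_i\rangle|>\rho/2\big)\ls2e^{-d\rho^2/8}=2\exp\Big(-\frac{d^2}{2304N}\Big)<\frac1N.$$
By the union bound and \eqref{eq:rho}, there is a choice of $W$ for which
$$|\langle Te_j,v_i\rangle|=|\langle Te_j,w_i\rangle|\gr\rho/2\gr c\Big(\frac{\log N}{N}\Big)^{1/4}$$
for all $j$ and all $i\in I_j$. Finally, extend these vectors and the chosen basis of $E$ to an orthonormal basis of $\R^n$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{th:main} and \ref{th:const}]
List the elements of $S$, with repetitions if $|S|<N$, and divide them by $\sqrt n$. Theorem \ref{th:basis} gives $H(n,N)\gr c\sqrt n(\log N/N)^{1/4}$. Since $\ell_n=\ell$, Lemma \ref{lem:rot} gives $H(n,N)\gr c\sqrt\ell$, and also
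\[H(n,N)\gr\sqrt{(2\ell-\log\ell-C_1)_+}\gr\sqrt{2\ell}-\frac{\log\ell+C_1}{\sqrt{2\ell}}.\qedhere\]
\end{proof}

\section{A small ball estimate on the discrete cube}\label{sec:small}

The aim of this section is the following estimate.

\begin{theorem}\label{th:small}
There is an absolute constant $t_0$ such that for all $n\gr1$, $U\in O(n)$ and $t\gr t_0$, a uniform $\epsilon\in\{-1,1\}^n$ satisfies
$$\PP\Big(\|U\epsilon\|_\infty\ls t+\frac{450}{t}\Big)\gr\exp\big(-11\,nt^4e^{-t^2/2}\big).$$
\end{theorem}

We first show that a set of sign vectors is large if its convex hull contains a suitable region of the cube. We then verify this inclusion by means of \eqref{eq:komlos}.

\subsection{Counting sign vectors through their convex hull}

Our argument is a maximum principle modelled on the random walks of discrepancy theory. Moving orthogonally to the critical constraints is the idea behind the walk of Lovett and Meka \cite{LM}. Covariances dominated by their diagonal come from the work of Bansal, Dadush and Garg \cite{BDG} and of Bansal and Garg \cite{BG}. Following the entropy along such a walk is in the spirit of stochastic localization \cite{Eld}. We need a covariance of almost full trace, which we obtain by a diagonal reweighting similar to the one used for leverage scores in \cite{CLMMPS}. Below, $\diag(Q)$ is the diagonal part of $Q$.

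\begin{lemma}\label{lem:Q}
Let $0<\theta<1$, $k\gr0$ and $z_1,\ldots,z_k\in\R^m$. There is a symmetric $m\times m$ matrix $Q$ with $Qz_1=\cdots=Qz_k=0$ and
$$0\preceq Q\preceq\Id,\qquad\theta Q\preceq\diag(Q),\qquad\tr Q\gr m-\frac{k}{1-\theta}.$$
\end{lemma}

\begin{proof}
Let $Z=\sum_qz_qz_q^T$ and $\lambda>0$. For $w\in[1,\infty)^m$ write $W=\diag(w_1,\ldots,w_m)$. The function
$$w\mapsto\log\det(W+\lambda Z)-\theta\sum_i\log w_i$$
is at least $(1-\theta)\sum_i\log w_i$, so it has a minimum on $[1,\infty)^m$. At a minimizer set $Q=(W+\lambda Z)^{-1}$. Differentiating, we see that $w_iQ_{ii}\gr\theta$, with equality if $w_i>1$. Since $0\preceq Q\preceq W^{-1}$, we get $Q\preceq\Id$ and $\theta Q\preceq\diag(Q)$.

Considering the cases $w_i=1$ and $w_i>1$ separately, we also find $(1-\theta)(1-Q_{ii})\ls1-w_iQ_{ii}$. Hence
$$(1-\theta)(m-\tr Q)\ls m-\tr(WQ)=\lambda\tr(ZQ)\ls k.$$
The last step holds because $\lambda Q^{1/2}ZQ^{1/2}$ is dominated by $\Id$ and has rank at most $k$. Now let $\lambda\to\infty$ along a sequence for which $Q$ converges. The limit satisfies the three inequalities, and also $\tr(ZQ)=0$, so it annihilates each $z_q$.
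\end{proof}

For $a\in\R^n$ and $x\in[-1,1]^n$ define
$$M_a(x)=\prod_{i=1}^n(\cosh a_i+x_i\sinh a_i).$$
This is $\E e^{\langle a,\epsilon\rangle}$ for independent signs with mean $x$. In particular,
\begin{equation}\label{eq:M}
M_a(x)\gr e^{\langle a,x\rangle}\qquad\text{and}\qquad M_a(0)\ls e^{\|a\|_2^2/2}.
\end{equation}

\begin{proposition}\label{prop:count}
Let $0<\theta<1$. Let $\Psi_1,\ldots,\Psi_r$ be finite linear combinations of the functions $M_a^\theta$ with nonnegative coefficients. Assume that $\Psi_q(0)\ls1$ for all $q$ and that $\phi_0:=(1-\theta)^{-1}\sum_q\Psi_q(0)>0$. If the convex hull of $G\subseteq\{-1,1\}^n$ contains
$$\Omega=\{x\in[-1,1]^n:\Psi_q(x)\ls2\text{ for all }q\},$$
then $|G|\gr2^n\exp\big(-3\phi_0\log(1+n/\phi_0)\big)$.
\end{proposition}

\begin{proof}
For $x\in\conv G$, let $F(x)$ be the largest Shannon entropy of a probability measure on $G$ with mean $x$. Then $0\ls F\ls\log|G|$. By compactness $F$ is upper semicontinuous. It is concave on a polytope, so it is continuous \cite[Theorem 10.2]{Roc}. Let $h(s)$ be the entropy of a random sign with mean $s$, so that $h''(s)=-1/(1-s^2)$. Put
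$$V(x)=\sum_ih(x_i),\qquad\phi=\frac1{1-\theta}\sum_q\Psi_q,\qquad g(p,v)=3p\log(1+v/p).$$
On $\{p>0,\ v\gr0\}$ the function $g$ is nonnegative, jointly concave and nondecreasing in each variable. We claim that
$$f:=V-F-g(\phi,V)-n\sum_q(\Psi_q-1)_+^3\ls0\qquad\text{on }\Omega.$$
At $x=0$ this gives $n\log2-\log|G|\ls g(\phi_0,n)$, which is the proposition.

Suppose that the maximum of $f$ on the compact set $\Omega$ is positive and is attained at $x$. Since $V<n$, we have $\Psi_q(x)<2$ for all $q$. Since $V(x)>g(\phi(x),V(x))$ and $3\log(1+s)\gr s$ on $[0,3]$, we also have
\begin{equation}\label{eq:V}
V(x)>3\phi(x)>0.
\end{equation}
Let $I=\{i:|x_i|<1\}$ and $m=|I|$; note that $m\gr V(x)$. Let $\Gamma$ be the face of the cube obtained by fixing the coordinates of $x$ outside $I$. From now on all functions are restricted to $\Gamma$, and derivatives are taken in the variables indexed by $I$.

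A neighborhood of $x$ in $\Gamma$ lies in $\Omega$, and hence in $\Gamma\cap\conv G=\conv(G\cap\Gamma)$. A measure on $G$ whose mean is in $\Gamma$ is supported on $G\cap\Gamma$. By the standard duality for exponential families, $-F$ is near $x$ the Legendre transform of
$$\R^I\ni y\mapsto\log\sum_{\epsilon\in G\cap\Gamma}\exp\Big(\sum_{i\in I}y_i\epsilon_i\Big).$$
Thus $F$ is smooth near $x$ and $\nabla^2F(x)=-\Sigma^{-1}$. Here $\Sigma$ is the positive definite covariance matrix of $(\epsilon_i)_{i\in I}$ under the measure of maximal entropy with mean $x$. Let $D=\diag\big(\sqrt{1-x_i^2}\big)_{i\in I}$ and $R=D^{-1}\Sigma D^{-1}$. Since $\Sigma_{ii}=1-x_i^2$, we have $\tr R=m$.

At most $(1-\theta)\phi(x)$ indices $q$ satisfy $\Psi_q(x)>1$. Apply Lemma \ref{lem:Q} to the vectors $D\nabla\Psi_q(x)$ for these indices. We get a matrix $Q$ with $\tr Q\gr m-\phi(x)$. For $\psi$ of class $C^2$ near $x$, set
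$$\mathcal L\psi=\tr\big(QD\,\nabla^2\psi(x)\,D\big).$$
As $x$ is a local maximum of $f$ in the relative interior of $\Gamma$, we have $\mathcal Lf\ls0$. We now estimate the terms of $\mathcal Lf$.

First, $R^{-1}-\Id\succeq\Id-R$ and $0\preceq Q\preceq\Id$, so
\begin{equation}\label{eq:L1}
\mathcal L(V-F)=\tr\big(Q(R^{-1}-\Id)\big)\gr\tr Q-\tr R\gr-\phi(x).
\end{equation}
Next, with $\beta=\nabla\log M_a(x)$ we have
$$\nabla^2M_a^\theta(x)=\theta M_a^\theta(x)\big(\theta\beta\beta^T-\diag(\beta\beta^T)\big).$$
So $\theta Q\preceq\diag(Q)$ gives $\mathcal LM_a^\theta\ls0$. Consequently $\mathcal L\Psi_q\ls0$ for all $q$, and $\mathcal L\phi\ls0$. Because $QD\nabla\Psi_q(x)=0$ whenever $\Psi_q(x)>1$, the chain rule yields
\begin{equation}\label{eq:L2}
\mathcal L(\Psi_q-1)_+^3=3(\Psi_q(x)-1)_+^2\,\mathcal L\Psi_q\ls0.
\end{equation}
Finally, $\mathcal LV=-\tr Q\ls\phi(x)-V(x)$. By the concavity and monotonicity of $g$, and by \eqref{eq:V},
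\begin{equation}\label{eq:L3}
\mathcal L\,g(\phi,V)\ls\partial_pg\cdot\mathcal L\phi+\partial_vg\cdot\mathcal LV\ls-3\phi(x)\,\frac{V(x)-\phi(x)}{V(x)+\phi(x)}<-\frac32\phi(x).
\end{equation}
Together, \eqref{eq:L1}--\eqref{eq:L3} give $\mathcal Lf>\phi(x)/2>0$, a contradiction.
\end{proof}

\subsection{The case of an orthogonal matrix}

The next lemma follows from \eqref{eq:komlos} by the rounding method of Lov\'asz, Spencer and Vesztergombi \cite{LSV}.

\begin{lemma}\label{lem:round}
Let $A$ be a matrix with $n$ columns, each of Euclidean norm at most $1$. Every $x\in[-1,1]^n$ is a convex combination of vectors $\epsilon\in\{-1,1\}^n$ that satisfy $\|A(\epsilon-x)\|_\infty\ls16$.
\end{lemma}

\begin{proof}
Let $\Lambda_k$ be the set of points of the cube with coordinates $-1+2^{1-k}p_i$, $p_i\in\mathbb Z$. Thus $\Lambda_0=\{-1,1\}^n$. Let $x\in\Lambda_k$ with $k\gr1$. By \eqref{eq:komlos} there is $\chi\in\{-1,0,1\}^n$ with support $\{i:p_i\text{ is odd}\}$ and $\|A\chi\|_\infty\ls8$. Then $x$ is the midpoint of the points $x\pm2^{1-k}\chi\in\Lambda_{k-1}$. Iterating proves the lemma for $x\in\Lambda_k$, since $8\sum_{k\gr1}2^{1-k}=16$. For general $x$, approximate by such points and pass to a convergent subsequence of the representing measures.
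\end{proof}

\begin{proof}[Proof of Theorem \ref{th:small}]
Let $u_j=(u_{ji})_{i\ls n}$ be the rows of $U$, let $\alpha_j=\|u_j\|_\infty$, and set $\theta=1-t^{-2}$. We apply Proposition \ref{prop:count} to one function for each row and one for each column:
$$\Psi_j=e^{-\theta t^2/2}\,\frac{M_{tu_j}^\theta+M_{-tu_j}^\theta}{M_{tu_j}(0)^\theta},\qquad
\Psi_{n+i}=e^{-3\theta t^2/2}\sum_{j<k}u_{ji}^2u_{ki}^2\sum_{s,s'=\pm1}M_{t(su_j+s'u_k)}^\theta.$$
We have $\|u_j\pm u_k\|_2^2=2$ for $j\neq k$, and $\sum_{j<k}u_{ji}^2u_{ki}^2\ls1/2$. By \eqref{eq:M}, each of these $2n$ functions is at most $2e^{-\theta t^2/2}=2\sqrt e\,e^{-t^2/2}$ at the origin. This is less than $1$ if $t_0$ is large. Moreover $\phi_0\ls7nt^2e^{-t^2/2}$, so by monotonicity
$$3\phi_0\log(1+n/\phi_0)\ls11\,nt^4e^{-t^2/2}.$$
It remains to show that every $x\in\Omega$ is a convex combination of sign vectors with $\|U\epsilon\|_\infty\ls t+450/t$.

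Fix $x\in\Omega$ and let $y=Ux$. Use $\cosh s\ls e^{|s|}$ for one largest entry of $u_j$ and $\cosh s\ls e^{s^2/2}$ for the others. This gives $\log M_{tu_j}(0)\ls t\alpha_j+t^2(1-\alpha_j^2)/2$. From $\Psi_j(x)\ls2$ and \eqref{eq:M} we then get
\begin{equation}\label{eq:row}
|y_j|\ls t+\alpha_j-\frac{t\alpha_j^2}{2}+\frac1t.
\end{equation}
Let $J=\{j:|y_j|\gr7t/8\}$. For a fixed column $i$, let $\tau_i$ be the sum of the numbers $u_{ji}^2$, $j\in J$, with one largest term omitted ($\tau_i=0$ if $J=\emptyset$). From $\Psi_{n+i}(x)\ls2$ and \eqref{eq:M},
$$\tau_i^2\ls\sum_{j\in J}u_{ji}^2\sum_{k\in J\setminus\{j\}}u_{ki}^2\ls4e^{-\theta t^2/4}\ls t^{-4}$$
if $t_0$ is large.

Put $b_j=\alpha_j+1/t$ for $j\in J$, and $b_j=1$ otherwise. Consider the sum $\sum_ju_{ji}^2/b_j^2$. The rows outside $J$ contribute at most $1$, the omitted row at most $1$, and the other rows at most $t^2\tau_i\ls1$. So Lemma \ref{lem:round} applies to the matrix with rows $u_j/(\sqrt3\,b_j)$. It represents $x$ as a convex combination of sign vectors $\epsilon$ with
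$$|\langle u_j,\epsilon\rangle-y_j|\ls28b_j\qquad\text{for all }j.$$
For such $\epsilon$ and $j\notin J$ we have $|\langle u_j,\epsilon\rangle|\ls7t/8+28\ls t$, if $t_0$ is large. For $j\in J$, \eqref{eq:row} gives
\[|\langle u_j,\epsilon\rangle|\ls t+29\alpha_j-\frac{t\alpha_j^2}{2}+\frac{29}{t}\ls t+\frac{29^2}{2t}+\frac{29}{t}\ls t+\frac{450}{t}.\qedhere\]
\end{proof}

\section{Random sets of signs}\label{sec:random}

We now construct the lists that give the upper bounds. The first step is to bound the number of elements of a random list on which a single linear functional can be large.

\begin{lemma}\label{lem:row}
Let $\xi_1,\ldots,\xi_N$ be independent and uniform in $\{-1,1\}^d$. With probability at least $2/3$, for all nonzero $a\in\R^d$ and all $s,u>0$,
$$\big|\{i:|\langle a,\xi_i\rangle|>s+u\}\big|\ls\frac{d\|a\|_2^2}{s^2}+22N\exp\Big(-\frac{u^2}{2\|a\|_2^2}\Big).$$
\end{lemma}

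\begin{proof}
Fix a set $I$ of $k\gr1$ indices and signs $(\eta_i)_{i\in I}$, and let $Z=k^{-1/2}\sum_{i\in I}\eta_i\xi_i$. Then $\E e^{\langle y,Z\rangle}\ls e^{\|y\|_2^2/2}$ for all $y$. Averaging over $y\sim N(0,\tau\Id)$, where $0<\tau<1$, gives
$$\E e^{\tau\|Z\|_2^2/2}\ls(1-\tau)^{-d/2}\ls\exp\Big(\frac{d\tau}{2(1-\tau)}\Big).$$
For $w>0$, Markov's inequality with $\tau=w/(w+\sqrt d)$ yields $\PP(\|Z\|_2>\sqrt d+w)\ls e^{-w^2/2}$.

Take $w^2=2k\log(8eN/k)$. There are at most $(2eN/k)^k$ signed sets of size $k$. So, with probability at least $1-\sum_{k\gr1}4^{-k}=2/3$, every signed set satisfies
$$\frac1k\Big\|\sum_{i\in I}\eta_i\xi_i\Big\|_2\ls\sqrt{d/k}+\sqrt{2\log(8eN/k)},\qquad k=|I|.$$
Apply this to the set in the statement, if it is nonempty, with $\eta_i=\operatorname{sign}\langle a,\xi_i\rangle$. The left side then exceeds $(s+u)/\|a\|_2$. Hence $s<\|a\|_2\sqrt{d/k}$ or $u<\|a\|_2\sqrt{2\log(8eN/k)}$. Either inequality gives the bound on $k$, because $8e<22$.
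\end{proof}

\subsection{Orthonormal vectors}

For small $N$ we use random sign vectors that are constant on blocks of coordinates.

\begin{proposition}\label{prop:blocks}
For every integer $1\ls d\ls n$,
$$H(n,N)\ls\sqrt{\lceil n/d\rceil}\,\Big(\frac{2d}{\sqrt N}+\sqrt{2\log(44d)}\Big).$$
\end{proposition}

\begin{proof}
Fix $\xi_1,\ldots,\xi_N\in\{-1,1\}^d$ that satisfy the conclusion of Lemma \ref{lem:row}. Split $\{1,\ldots,n\}$ into $d$ blocks of size at most $\lceil n/d\rceil$. Let $P:\R^d\to\R^n$ repeat the $k$-th coordinate along the $k$-th block, and put $S=\{P\xi_1,\ldots,P\xi_N\}$.

For $U\in O(n)$, the matrix $A=UP/\sqrt{\lceil n/d\rceil}$ has operator norm at most $1$. So its nonzero rows $a_j$ satisfy $\|a_j\|_2\ls1$ and $\sum_j\|a_j\|_2^2\ls d$. Set $s=2d/\sqrt N$ and $u=\sqrt{2\log(44d)}$. Since $u^2\gr2$, we have $e^{-u^2/(2r)}\ls re^{-u^2/2}$ for $0<r\ls1$. Summing the estimate of Lemma \ref{lem:row} over the rows, we get
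$$\big|\{i:\|A\xi_i\|_\infty>s+u\}\big|\ls\frac{d^2}{s^2}+22Nde^{-u^2/2}=\frac{3N}{4}.$$
Hence $\|A\xi_i\|_\infty\ls s+u$ for some $i$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:const}]
The case $n=1$ is trivial, so let $n\gr2$. Suppose first that $N\ls n^4$. Then $\log n\ls\ell+\log(4\log_2n)$. This implies $\log n\ls C\ell$, and therefore $\log n\ls\ell+\log\ell+C$. Proposition \ref{prop:blocks} with $d=n$ now gives the result.

Suppose next that $N>n^4$. As $N\ls2^n$, this forces $n>16$. Define $t>0$ by $t^2=2\ell+4\log\ell+C_2$. If $C_2$ is large enough, then $t\gr t_0$ and
$$11\,nt^4e^{-t^2/2}\ls11(6+C_2)^2e^{-C_2/2}\,ne^{-\ell}\ls\tfrac14\log N.$$
By Theorem \ref{th:small}, $\PP(\|U\epsilon\|_\infty\ls t+450/t)\gr N^{-1/4}$ for each $U\in O(n)$.

Divide $[-1,1]^{n\times n}$ into $(2n^2)^{n^2}$ cubes of side $n^{-2}$, and select an orthogonal matrix from each cube that contains one. Let $S$ consist of $N$ independent uniform sign vectors. The probability that some selected matrix $U'$ has $\|U'\epsilon\|_\infty>t+450/t$ for all $\epsilon\in S$ is at most
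$$(2n^2)^{n^2}\exp(-N^{3/4})\ls\exp\big(n^2\log(2n^2)-n^3\big)<1.$$
Fix $S$ for which this does not happen. For every $U\in O(n)$ there is a selected $U'$ with $\|(U-U')\epsilon\|_\infty\ls1/n$ for all sign vectors $\epsilon$. Since $\ell\ls\log(en)$, we conclude that
\[H(n,N)\ls t+\frac{450}{t}+\frac1n\ls\sqrt{2\ell}+C\,\frac{\log(e\ell)}{\sqrt\ell}.\qedhere\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:main}]
If $n\gr\sqrt{N\log N}$, apply Proposition \ref{prop:blocks} with $d=\lceil\sqrt{N\log N}\,\rceil$. This gives
$$H(n,N)\ls C\sqrt{\frac{n\log N}{d}}\ls C\sqrt n\,\Big(\frac{\log N}{N}\Big)^{1/4}.$$
Otherwise $n/\sqrt N\ls\sqrt n(\log N/N)^{1/4}$, and the bound follows from Theorem \ref{th:const}.
\end{proof}

\subsection{Vectors from the Euclidean ball}

We identify an $n$-tuple in $B_2^n$ with an $n\times n$ matrix $A$ whose columns have norm at most $1$. Such a matrix may have a few very long rows, which accounts for the difference between $K(n,N)$ and $H(n,N)$.

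\begin{proof}[Proof of Theorem \ref{th:ball}]
Write $R=N/n$. We begin with the lower bound, so let $1\ls|S|\ls N$. If $R\ls1$, take the vectors $\epsilon/\sqrt N$, $\epsilon\in S$, as rows of $A$ and set the other rows equal to zero. Then, for every $\epsilon\in S$,
$$\|A\epsilon\|_\infty\gr n/\sqrt N\gr c\sqrt{n/\log(1+R)}.$$

Let $R>1$ and $k=\lceil6\log(2R)\rceil$. It suffices to obtain the bound $\sqrt{n/(8k)}$. If $k>n/2$ the identity matrix does this, so assume that $k\ls n/2$. For fixed $\epsilon$ and uniform $\eta\in\{-1,1\}^n$, the Paley--Zygmund inequality gives $\PP(|\langle\eta,\epsilon\rangle|\gr\sqrt n/2)\gr3/16$. By averaging, there are sign vectors $\eta_1,\ldots,\eta_k$ for which
$$S'=\{\epsilon\in S:\max_j|\langle\eta_j,\epsilon\rangle|<\sqrt n/2\}$$
has at most $(13/16)^kN\ls n/2$ elements. Let the nonzero rows of $A$ be $\eta_j/\sqrt{2k}$ for $j\ls k$, and $\epsilon/\sqrt n$ for $\epsilon\in S'$. There are at most $n$ of them, the columns have norm at most $1$, and $\|A\epsilon\|_\infty\gr\sqrt{n/(8k)}$ on $S$.

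We turn to the upper bound. Let $R_0$ be a large absolute constant, and suppose first that $R\ls R_0$. Take $N'=\min\{N,n\}$ rows of a Sylvester--Hadamard matrix whose order lies in $[n,2n)$, and keep their first $n$ coordinates. The resulting sign vectors satisfy $\sum_i\xi_i\xi_i^T\preceq2n\,\Id$. Hence $\sum_i\|A\xi_i\|_2^2\ls2n^2$ for every $A$ with columns in $B_2^n$, and
$$K(n,N)\ls\sqrt{2n^2/N'}\ls\sqrt{2R_0\,n/R}\ls\sqrt{2R_0\,n/\log(1+R)}.$$

Now let $R>R_0$. Put $t=C_3\sqrt{n/\log R}$ and $L=\lceil R^{1/4}\rceil$, and note that $t\gr C_3$. We fix $C_3$ so large that \eqref{eq:AS} gives
\begin{equation}\label{eq:mass}
\PP(\|A\epsilon\|_\infty\ls t)\gr R^{-1/10}
\end{equation}
for every $A$ with columns in $B_2^n$.

Let $\xi_1,\ldots,\xi_N$ be independent and uniform in $\{-1,1\}^n$. The class $\mathcal C$ of intersections of at most $2L$ half-spaces in $\R^n$ has VC dimension $v\ls CnL\log(2L)\ls CnL^2$; see \cite{BEHW}. For a class of VC dimension $v$, the expected supremum of the difference between empirical and true probabilities is at most $C\sqrt{v/N}$ \cite[Section 8.3]{Ver}. So, with probability at least $2/3$,
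\begin{equation}\label{eq:VC}
\sup_{B\in\mathcal C}\Big|\frac{|\{i:\xi_i\in B\}|}{N}-\PP(\epsilon\in B)\Big|\ls CR^{-1/4}.
\end{equation}
Fix a sample that satisfies both \eqref{eq:VC} and the conclusion of Lemma \ref{lem:row} with $d=n$.

Let $A$ have columns in $B_2^n$ and nonzero rows $a_j$, so that $\sum_j\|a_j\|_2^2\ls n$. Call a row long if $\|a_j\|_2^2>n/L$, and short otherwise. There are at most $L$ long rows. By \eqref{eq:mass} and \eqref{eq:VC}, the proportion of indices $i$ with $|\langle a_j,\xi_i\rangle|\ls t$ for all long rows is at least $R^{-1/10}-CR^{-1/4}$. By Lemma \ref{lem:row} with $s=u=t/2$, the proportion with $|\langle a_j,\xi_i\rangle|>t$ for some short row is at most
$$\frac{4n^2}{Nt^2}+22\sum_{j\text{ short}}\exp\Big(-\frac{t^2}{8\|a_j\|_2^2}\Big)\ls\frac{C\log R}{R}+\frac{C}{t^4}\sum_{j\text{ short}}\|a_j\|_2^4\ls\frac{C\log^2R}{R^{1/4}}.$$
Here we used $\sum_{j\text{ short}}\|a_j\|_2^4\ls n^2/L$. If $R_0$ is large enough, the first proportion exceeds the second. Hence $\|A\xi_i\|_\infty\ls t$ for some $i$, and $K(n,N)\ls t\ls C\sqrt{n/\log(1+R)}$.
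\end{proof}

\footnotesize
\medskip
\noindent{\bf Keywords:} signed sums, vector balancing, Koml\'os problem, orthonormal bases, small ball probability, entropy.

\end{document}
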